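\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\qsp}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\td}{\tilde{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of uniform mixing for preconditioned multiproposal\\ Markov Chain Monte Carlo algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

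\maketitle

\begin{abstract}
Carigi, Glatt-Holtz, Mondaini and Senn proved that the multiproposal and multiple-try preconditioned Crank--Nicolson algorithms (mpCN and MTpCN) mix exponentially fast for bounded Lipschitz potentials, at a rate that depends neither on the dimension nor on the number of proposals. We give a short proof of their theorem in full: Wasserstein contraction, the $L^2$ spectral gap, the law of large numbers, the central limit theorem and Hoeffding's inequality.

By exchangeability, each algorithm is a Gaussian autoregression with a single weighted proposal, so there is no cloud of proposals to couple. Such a chain contracts in one step for a semidistance built from $1-e^{-\kappa\|x-y\|}$, so neither small sets nor the weak Harris theorem are needed. The same estimate covers both infinite-proposal limits. It also makes the known result for mpCN with unbounded potentials uniform in the number of proposals.
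\end{abstract}

\medskip
\noindent\textbf{Keywords}: multiproposal MCMC, preconditioned Crank--Nicolson (pCN), coupling, Wasserstein contraction.\\
\textbf{MSC 2020 Classifications}: 65C40, 60J05, 60J22

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The preconditioned Crank--Nicolson (pCN) algorithm \cite{CRSW13} samples measures that have a density with respect to a Gaussian, and it remains well defined on function spaces. Two variants, mpCN \cite{GHKM24} and MTpCN \cite{GHKM26}, draw $p$ candidates per step so that the likelihood can be evaluated in parallel. Carigi, Glatt-Holtz, Mondaini and Senn \cite{CGMS26} showed that both mix at a rate which is uniform in the dimension and in $p$. In this note we derive their theorem from one estimate, Proposition~\ref{prop:main}, whose proof takes about a page and uses only convexity, the bound $e^u\geq 1+u$ and the Cauchy--Schwarz inequality.

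\subsection{Background and Motivation}

In infinite dimensions, the law of a pCN chain started at a point can remain singular with respect to the target at all times. Convergence is therefore measured in a Wasserstein distance. The usual tool is the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite{HMS11}, which Hairer, Stuart and Vollmer applied to pCN in \cite{HSV14}. It has three hypotheses: a Lyapunov function, contraction for nearby points, and smallness of a sublevel set.

The proof in \cite{CGMS26}, the only one we know of, follows this route. It checks the three hypotheses for each of four kernels (two algorithms, with $p$ finite or infinite), in twelve propositions. For finite $p$ it couples the clouds, the selected indices and, for MTpCN, the auxiliary clouds and acceptance decisions. For $p=\infty$ it uses another coupling. Smallness requires following each coupling over many steps, and an extension of the weak Harris theorem then gives contraction at all large times.

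A different line of work compares Dirichlet forms; see \cite{Vol15,KR26} for prior-reversible proposals and \cite{CPW25,PZ24} for multiproposal methods. It yields information in $L^2_\mu$, rather than Wasserstein contraction from arbitrary initial laws.

\subsection{Overview of the main results}\label{sec:overview}

Let $\qsp$ be a separable Hilbert space and $\mu_0=\cN(0,\cC)$ a nondegenerate Gaussian measure on it. The target is
\[
\mu(dx)=Z^{-1}h(x)\,\mu_0(dx),\qquad h=e^{-\Phi},\qquad Z=\mu_0(h).
\]
Fix $\rho\in[0,1)$. Put $F(x,w)=\rho x+\sqrt{1-\rho^2}\,w$, and let $Q(x,\cdot)$ be the law of $F(x,\xi)$ for $\xi\sim\mu_0$. Throughout, $\xi_j$ and $\xi_j'$ are independent samples from $\mu_0$. One step from the state $x$ is as follows.

\begin{description}
\item[mpCN.] Set $\bar X=F(x,\xi_0)$, $X_0=x$ and $X_j=F(\bar X,\xi_j)$ for $1\leq j\leq p$. Go to $X_j$, $0\leq j\leq p$, with probability proportional to $h(X_j)$.
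\item[MTpCN.] Set $X_j=F(x,\xi_j)$ for $1\leq j\leq p$, and pick $Y=X_j$ with probability proportional to $h(X_j)$. Set $X'_k=F(Y,\xi'_k)$ for $2\leq k\leq p$, and
\begin{equation}\label{eq:S}
S=\sum_{k=1}^p h(X_k),\qquad S'=h(x)+\sum_{k=2}^p h(X_k').
\end{equation}
Go to $Y$ with probability $1\wedge (S/S')$, and otherwise stay at $x$.
\end{description}

We use the semidistances of \cite{CGMS26}, namely
\begin{equation}\label{eq:td}
\td(x,y)=\sqrt{\Big(1\wedge\frac{\|x-y\|}{\eps}\Big)\big(1+V(x)+V(y)\big)},
\end{equation}
where $\eps>0$ and $V(x)$ is one of
\begin{equation}\label{eq:V}
\|x\|^k\quad(k\geq1),\qquad e^{v\|x\|}\quad(v>0),\qquad e^{v\|x\|^2}\quad(v>0\text{ small enough}).
\end{equation}
The infimum of $\int\td\,d\pi$ over couplings $\pi$ of $\nu_1$ and $\nu_2$ is denoted by $W_{\td}(\nu_1,\nu_2)$. For either algorithm we write $P_p$ for the kernel, $(X^{(n)})_{n\geq0}$ for the chain, and
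\[
\cE_{N,p}(f)=\frac1N\sum_{n=1}^N f(X^{(n)})-\mu(f)
\]
for the Monte Carlo error. The following is the main theorem of \cite{CGMS26} (Theorem~1.1 there).

\begin{Theorem}\label{thm:main}
Let $\Phi$ be bounded and Lipschitz, and let $\td$ be given by \eqref{eq:td}--\eqref{eq:V}. For mpCN and for MTpCN there is $\lambda\in(0,1)$ such that the following hold for every $p\geq1$.
\begin{enumerate}
\item \emph{Wasserstein convergence}: $W_{\td}(P_p^n(x_0,\cdot),\mu)\leq C(x_0)\lambda^n$ for all $x_0\in\qsp$ and $n\geq0$, where $C(x_0)<\infty$ does not depend on $p$.
\item \emph{$L^2_\mu$ spectral gap}: $\|P_p^nf-\mu(f)\|_2\leq\lambda^n\|f-\mu(f)\|_2$ for all $f\in L^2_\mu$ and $n\geq0$.
\item \emph{SLLN and CLT}: $\cE_{N,p}(f)\to0$ almost surely, and $\sqrt N\,\cE_{N,p}(f)$ converges in law to a centered Gaussian. This holds if $f\in L^2_\mu$ and $X^{(0)}\sim\mu$, and also if $f$ is $\td$-Lipschitz and $X^{(0)}$ is any point of $\qsp$.
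\item \emph{Hoeffding's inequality}: if $f:\qsp\to[a,b]$ is measurable and $X^{(0)}\sim\mu$, then for all $u>0$
\begin{equation}\label{eq:hoeffding}
\bbP\big(|\cE_{N,p}(f)|>u\big)\leq2\exp\Big(-\frac{1-\lambda}{1+\lambda}\,\frac{2u^2N}{(b-a)^2}\Big).
\end{equation}
\end{enumerate}
\end{Theorem}

We also prove the more detailed contraction statements \cite[Theorems~3.1--3.3]{CGMS26}, which include $p=\infty$.

\subsection{Elements of the proofs}

The first step is to symmetrize before coupling. Since the proposals are exchangeable, we may follow the first one only and multiply its acceptance probability by $p$. The chain then either stays at $x$ or moves to $rx+\zeta$, where $r<1$ and the Gaussian noise $\zeta$ is tilted by a random weight $A_x$. The algorithm and the value of $p$ are hidden in $A_x$, and the two bounds we need on it can be read off its formula.

The second step is the choice of distance. Two such chains at distance $t$ can be coupled so that the distance shrinks to $rt$ with probability bounded below, while control is lost with probability $O(t)$. For the metric $1-e^{-\kappa t}$, the expected gain is at least of order $\kappa te^{-\kappa t}$ and the expected loss is at most of order $te^{-\kappa t}$. For large $\kappa$ the gain thus wins \emph{at every distance $t$}, and no separate smallness argument is needed. A Lyapunov weight makes the contraction uniform.

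Because the contraction is realized by a Markov coupling, the limit theorems for a deterministic start follow at once from the stationary ones.

These devices have a history. Symmetrization is standard for multiple-try methods \cite{LLW00,CPW25}. For mpCN it appears in \cite[Lemma~2.1]{CGMS26}, where it motivates the limit $p\to\infty$ but is not used to prove mixing. The reduced chain is a random iteration with place-dependent probabilities, and our coupling is the usual one for such systems; see Kapica and \'Sl\k{e}czka \cite{KS20}, who follow \cite{Hai02} and obtain exponential convergence in the Fortet--Mourier metric through stopping times. Contraction through a concave change of distance is developed in \cite{Ebe16,EM19} (an exponential profile occurs in \cite{EM19}), and is combined with a multiplicative Lyapunov weight in \cite{EGZ19}. Step~3 of Section~\ref{sec:onestep} is a two-case version of the argument of \cite{HM11,HMS11}. The passage from Wasserstein contraction to an $L^2$ gap is as in \cite{HSV14}, with a classical squaring trick (cf.\ \cite{Lax54}) replacing the spectral theorem. Our contribution is to bring all four kernels under one hypothesis and to treat it with the single inequality \eqref{eq:d}. No result from the papers in this paragraph is used as an input.

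\subsection{Organisation of the manuscript}

Section~\ref{sec:prelim} puts the kernels in a common form and lists the standard facts that we quote. Section~\ref{sec:results} states the contraction results, and Section~\ref{sec:proofs} proves them together with Theorem~\ref{thm:main}. Section~\ref{sec:outlook} comments on the rate, and Appendix~\ref{app:unbounded} treats mpCN with unbounded potentials.

\section{Preliminaries}\label{sec:prelim}

\begin{Definition}
A Markov kernel $P$ on $\qsp$ is a \emph{weighted autoregression} with parameter $r\in[0,1)$ if, for all bounded measurable $f$,
\begin{equation}\label{eq:form}
Pf(x)=\E\big[A_x\,f(rx+\zeta)\big]+(1-\E A_x)\,f(x).
\end{equation}
Here $\zeta\sim\cN(0,(1-r^2)\cC)$ and the weights $A_x>0$ are defined on one probability space, $(x,\omega)\mapsto A_x(\omega)$ is measurable, and $\E A_x\leq1$.
\end{Definition}

The weight may exceed $1$, and it may depend on more randomness than $\zeta$.

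\subsection{Multiproposal pCN}

The variables $X_1,\dots,X_p$ are exchangeable, so the $p$ possible moves contribute equally to $P_pf(x)$. Also $X_1=\rho^2x+\zeta$ with $\zeta=\sqrt{1-\rho^2}\,(\rho\xi_0+\xi_1)$. Hence \eqref{eq:form} holds with
\begin{equation}\label{eq:A:mp}
r=\rho^2,\qquad A_x=\frac{p\,h(X_1)}{h(x)+h(X_1)+\dots+h(X_p)}.
\end{equation}
The number $\E A_x$ is the probability that some proposal is selected, so it is at most $1$.

For the infinite-proposal kernel, called $\infty$-pCN, \cite{CGMS26} allows two parameters $\rho_1,\rho_2\in[0,1)$. Let $F_i$ and $Q_i$ be $F$ and $Q$ with $\rho=\rho_i$. The kernel is defined by $P_\infty f=Q_2\big(Q_1(hf)/Q_1h\big)$. With $\bar X=F_2(x,\xi_0)$ and $X_1=F_1(\bar X,\xi_1)=\rho_1\rho_2x+\zeta$, this is \eqref{eq:form} with $\E A_x=1$ and
\begin{equation}\label{eq:A:mpinf}
r=\rho_1\rho_2,\qquad A_x=\frac{h(X_1)}{Q_1h(\bar X)}.
\end{equation}

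\subsection{Multiple Try pCN}

Again the $p$ choices of index contribute equally, so we may take $Y=X_1=\rho x+\zeta$ and $X_k'=F(X_1,\xi_k')$ in \eqref{eq:S}. Then \eqref{eq:form} holds with
\begin{equation}\label{eq:A:mt}
r=\rho,\qquad A_x=p\,\frac{h(X_1)}{S}\Big(1\wedge\frac{S}{S'}\Big)=\frac{p\,h(X_1)}{S\vee S'},
\end{equation}
and $\E A_x\leq1$ is the overall acceptance probability.

The infinite-proposal kernel, $\infty$-MTpCN, draws $y$ from $h(y)Q(x,dy)/Qh(x)$ and accepts it with probability $1\wedge\big(Qh(x)/Qh(y)\big)$. This is \eqref{eq:form} with
\begin{equation}\label{eq:A:mtinf}
r=\rho,\qquad A_x=\frac{h(X_1)}{Qh(x)\vee Qh(X_1)}.
\end{equation}

\subsection{Gaussian moments and stationary chains}

Each $V$ in \eqref{eq:V} is nonnegative, convex and increasing in $\|x\|$, and has bounded sublevel sets. Fernique's theorem \cite{Bog98} states that $\int e^{s\|w\|^2}\mu_0(dw)<\infty$ for some $s>0$. Therefore
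\begin{equation}\label{eq:m}
\E\Big[V\Big(\frac{\zeta}{1-r}\Big)^2\Big]\leq m^2\qquad\text{for some }m\in(0,\infty).
\end{equation}
In the third case of \eqref{eq:V}, ``small enough'' means that \eqref{eq:m} holds, a condition involving only $r$ and $\cC$. Our constants depend on $(\qsp,\cC)$ only through $m$. The same $m$ serves for every orthogonal projection of $\mu_0$, so they do not depend on the dimension.

For items 3 and 4 of Theorem~\ref{thm:main} we quote three general facts about a \emph{stationary} Markov chain $(X^{(n)})$ on a Polish space, with kernel $P$ and marginal law $\mu$.
\begin{enumerate}
\item[(F1)] If every bounded solution of $Pg=g$ is $\mu$-a.e.\ constant, the chain is ergodic. Then $N^{-1}\sum_{n=1}^Nf(X^{(n)})\to\mu(f)$ almost surely for all $f\in L^1_\mu$ (Birkhoff's theorem; see \cite[Chapter~5]{DMPS18}).
\item[(F2)] If the chain is ergodic and $f=g-Pg$ with $g\in L^2_\mu$, then $N^{-1/2}\sum_{n=1}^Nf(X^{(n)})$ converges in law to $\cN(0,\|g\|_2^2-\|Pg\|_2^2)$ \cite{GL78}.
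\item[(F3)] If $P$ has norm at most $\lambda<1$ on the centered functions in $L^2_\mu$, then the Monte Carlo error of every measurable $f$ with values in $[a,b]$ satisfies \eqref{eq:hoeffding} \cite{FJS21}. This is also how item 4 is obtained in \cite{CGMS26}.
\end{enumerate}

\section{Main Results}\label{sec:results}

Fix any $\eps>0$ and any $V$ from \eqref{eq:V}. The next two theorems contain \cite[Theorems~3.1--3.3]{CGMS26}, where $\eps$ is required to be small.

\begin{Theorem}\label{thm:contr}
Let $\Phi$ be bounded and Lipschitz, and let $P_p$, $1\leq p\leq\infty$, be the mpCN or the MTpCN kernels. There are $C<\infty$ and $\theta\in(0,1)$, independent of $p$, such that for all probability measures $\nu_1,\nu_2$ on $\qsp$
\begin{equation}\label{eq:contr}
W_{\td}(\nu_1P_p^n,\nu_2P_p^n)\leq C\theta^n\,W_{\td}(\nu_1,\nu_2),\qquad n\geq0.
\end{equation}
In particular, for any $\lambda\in(\theta,1)$ the factor $C\theta^n$ can be replaced by $\lambda^n$ once $n\geq n_1:=\log C/\log(\lambda/\theta)$.
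\end{Theorem}

\begin{Theorem}\label{thm:inf}
For the $\infty$-pCN kernel with any $\rho_1,\rho_2\in[0,1)$, the conclusion of Theorem~\ref{thm:contr} holds for every Lipschitz $\Phi$, bounded or not.
\end{Theorem}

Both follow from a statement about general weighted autoregressions.

\begin{Assumption}\label{ass}
There are constants $L>0$, $\beta\geq1$ and a random variable $B\geq1$ with $\E B^2\leq\beta^2$ such that, for all $x,y\in\qsp$,
\[
\textup{(A1)}\quad A_x\leq e^{2L\|x-y\|}A_y,\qquad\qquad\textup{(A2)}\quad B^{-1}\leq A_x\leq B.
\]
\end{Assumption}

With $m$ as in \eqref{eq:m}, define
\begin{equation}\label{eq:constants}
\gamma=\frac{1-r}{\beta},\qquad K=\beta m,\qquad \kappa=\frac{4L}{\gamma},\qquad R=\operatorname{diam}\Big\{V\leq\frac{4K}{\gamma}\Big\},\qquad \eta=\frac\gamma2e^{-\kappa R},\qquad M=\frac{2K}{\eta},
\end{equation}
and
\[
d(x,y)=1-e^{-\kappa\|x-y\|},\qquad H(x,y)=M+V(x)+V(y).
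\]
A \emph{Markov coupling} of $P$ is a Markov kernel $\bP$ on $\qsp^2$ such that $\bP((x,y),\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$. Each coordinate of a $\bP$-chain is then a $P$-chain.

\begin{Proposition}\label{prop:main}
A weighted autoregression satisfying Assumption~\ref{ass} has a Markov coupling $\bP$ with
\begin{equation}\label{eq:onestep}
\bP\sqrt{dH}\leq\theta\sqrt{dH},\qquad\theta=\sqrt{1-\eta^2}.
\end{equation}
Consequently, for a constant $C$ depending only on $\kappa\eps$ and $M$,
\begin{equation}\label{eq:nstep}
\bP^n\td\leq C\theta^n\,\td,\qquad n\geq0.
\end{equation}
\end{Proposition}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Contraction in one step}\label{sec:onestep}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $x,y\in\qsp$ and put $t=\|x-y\|$. By (A2) and Jensen's inequality,
\begin{equation}\label{eq:gamma}
(1-r)\,\E[A_x\wedge A_y]\geq(1-r)\,\E[B^{-1}]\geq\gamma.
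\end{equation}

\textbf{Step 1: the Lyapunov bound.} Convexity gives $V(rx+\zeta)\leq rV(x)+(1-r)V\big(\frac{\zeta}{1-r}\big)$. By \eqref{eq:gamma}, (A2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
PV(x)-V(x)=\E\big[A_x\big(V(rx+\zeta)-V(x)\big)\big]\leq-\gamma V(x)+\E\Big[B\,V\Big(\frac{\zeta}{1-r}\Big)\Big]\leq-\gamma V(x)+K.
\end{equation}

\textbf{Step 2: the coupling.} The two chains will both stay with probability $q_0=1-(\E A_x\vee\E A_y)$, and both move with the same noise with probability $q_1=\E[A_x\wedge A_y]$. Precisely, let
\[
\pi=q_0\,\delta_{(x,y)}+\E\big[(A_x\wedge A_y)\,\delta_{(rx+\zeta,\,ry+\zeta)}\big].
\]
By \eqref{eq:form}, its marginals satisfy $\pi_1\leq P(x,\cdot)$ and $\pi_2\leq P(y,\cdot)$. Hence
\[
\bP((x,y),\cdot)=\pi+\frac{(P(x,\cdot)-\pi_1)\otimes(P(y,\cdot)-\pi_2)}{1-q_0-q_1},
\]
with the last term omitted when $q_0+q_1=1$, has the required marginals. It is measurable in $(x,y)$ by Fubini's theorem, so it is a Markov coupling.

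By (A1) we have $q_1\geq e^{-2Lt}(1-q_0)$, and so $q_0+q_1\geq e^{-2Lt}\geq1-2Lt$. Now integrate the nonnegative function $1-d$, keep only the contribution of $\pi$, and use $e^u\geq1+u$ and \eqref{eq:gamma}:
\begin{align*}
1-\bP d(x,y)&\geq q_0e^{-\kappa t}+q_1e^{-\kappa rt}
\geq e^{-\kappa t}\big(q_0+q_1+q_1(1-r)\kappa t\big)\\
&\geq e^{-\kappa t}\big(1-2Lt+\gamma\kappa t\big)=e^{-\kappa t}\Big(1+\frac\gamma2\kappa t\Big).
\end{align*}
Since $\kappa t\geq d(x,y)$, we obtain for all $x,y$
\begin{equation}\label{eq:d}
\bP d(x,y)\leq\Big(1-\frac\gamma2e^{-\kappa\|x-y\|}\Big)\,d(x,y).
\end{equation}

\textbf{Step 3: the product.} Let $s=V(x)+V(y)$, and evaluate all functions at $(x,y)$. By \eqref{eq:drift}, $\bP H\leq H-\gamma s+2K$.
\begin{itemize}
\item If $s\leq4K/\gamma$, then $t\leq R$, so $\bP d\leq(1-\eta)d$. Moreover $\bP H\leq H+\eta M\leq(1+\eta)H$.
\item If $s>4K/\gamma$, then $\bP d\leq d$ and $\bP H\leq H-\gamma s/2\leq(1-\eta^2)H$. The last inequality holds because $\eta\leq\gamma/2\leq1/2$, whence $\eta^2H=2K\eta+\eta^2s\leq K+\gamma s/4\leq\gamma s/2$.
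\end{itemize}
In both cases the Cauchy--Schwarz inequality gives $(\bP\sqrt{dH})^2\leq\bP d\cdot\bP H\leq(1-\eta^2)\,dH$. This is \eqref{eq:onestep}.

Finally, $\frac12(1\wedge u)\leq1-e^{-u}\leq1\wedge u$ for $u\geq0$, so
\[
\tfrac12(1\wedge\kappa\eps)(1\wedge M)\,\td^{\,2}\leq dH\leq(1\vee\kappa\eps)(1\vee M)\,\td^{\,2}.
\]
Iterating \eqref{eq:onestep} therefore proves \eqref{eq:nstep}.
\end{proof}

\subsection{Proofs for multiproposal and Multiple-Try pCN}\label{sec:verify}

Integrating \eqref{eq:nstep} against a coupling of $\nu_1$ and $\nu_2$, and taking the infimum, gives \eqref{eq:contr}. It remains to check Assumption~\ref{ass} with constants that do not depend on $p$. Let $L>0$ be a Lipschitz constant of $\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
Each of the weights \eqref{eq:A:mp}--\eqref{eq:A:mtinf} has the form
\[
A_x=c\,h(X_1)/\bar h,
\]
where $c=p/(p+1)$ in \eqref{eq:A:mp} and $c=1$ otherwise, and $\bar h$ is an average of values of $h$ or the maximum of two such averages. Every point at which $h$ is evaluated equals $\sigma x+w$, with $\sigma\in[0,1]$ and $w$ not depending on $x$. Replacing $x$ by $y$ thus multiplies every value of $h$, and hence also $\bar h$, by a factor between $e^{-L\|x-y\|}$ and $e^{L\|x-y\|}$. This proves (A1). Since $\frac12\leq c\leq1$, (A2) holds with $B=\beta=2e^{2\|\Phi\|_\infty}$.
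\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The proof of (A1) did not use boundedness. For (A2), write
\[
A_x^{-1}=\int\exp\big(\Phi(F_1(\bar X,\xi_1))-\Phi(F_1(\bar X,w))\big)\,\mu_0(dw).
\]
The exponent is at most $L\|\xi_1\|+L\|w\|$ in absolute value. With $B=e^{L\|\xi_1\|}\int e^{L\|w\|}\mu_0(dw)$ we get $A_x^{-1}\leq B$ and, by Jensen's inequality, $A_x^{-1}\geq B^{-1}$. Fernique's theorem gives $\E B^2<\infty$.
\end{proof}

\subsection{Spectral gap and limit theorems}

Reversibility is known from \cite{GHKM24,GHKM26}. We include the short verification.

\begin{Lemma}\label{lem:rev}
For $1\leq p<\infty$, the mpCN and MTpCN kernels are $\mu$-reversible.
\end{Lemma}

\begin{proof}
Take the starting point to be $X_0\sim\mu_0$, independent of the noise. By \eqref{eq:form}, $\mu(dx)P_p(x,dy)$ is the sum of a measure on the diagonal and $Z^{-1}\E[h(X_0)A_{X_0}\delta_{(X_0,X_1)}]$. We show that the latter is symmetric, using that the Gaussian measure $\mu_0(dx)Q(x,dy)$ is symmetric.

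For mpCN, the variables $X_0,\dots,X_p$ are i.i.d.\ with law $Q(\bar X,\cdot)$ given $\bar X$. Exchanging $X_0$ and $X_1$ preserves their joint law and the value $h(X_0)A_{X_0}=p\,h(X_0)h(X_1)/\sum_{k=0}^ph(X_k)$.

For MTpCN, the joint law is $\mu_0(dx_0)Q(x_0,dx_1)\prod_{k=2}^pQ(x_0,dx_k)Q(x_1,dx_k')$. It is preserved by exchanging $X_0$ with $X_1$ and, at the same time, $X_k$ with $X_k'$ for all $k\geq2$. This exchanges $S$ and $S'$, so it preserves $h(X_0)A_{X_0}=p\,h(X_0)h(X_1)/(S\vee S')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $P=P_p$, and take $C$ and $\theta$ from Proposition~\ref{prop:main}, applied as in Section~\ref{sec:verify}. They do not depend on $p$. We prove all four items with $\lambda=\theta$, and hence with any $\lambda\in[\theta,1)$.

\emph{Item 1.} The variable $\zeta/(1-r)$ has the law of $\sqrt{(1+r)/(1-r)}\,\xi_1$, so $\mu_0(V)\leq m$. As $h$ is bounded, $\mu(V)<\infty$. Since $\mu P=\mu$ by Lemma~\ref{lem:rev}, \eqref{eq:contr} gives
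\begin{equation}\label{eq:item1}
W_{\td}(P^n(x,\cdot),\mu)\leq C\theta^n\int\td(x,y)\,\mu(dy)\leq C\theta^n\sqrt{1+V(x)+\mu(V)}.
\end{equation}

\emph{Item 2.} Let $f$ be bounded and Lipschitz for the norm of $\qsp$, with $\mu(f)=0$ and $\|f\|_2=1$. Then $f$ is $\td$-Lipschitz, because $\td(x,y)\geq1\wedge(\|x-y\|/\eps)$. So $|P^nf(x)|$ is at most a constant times the right side of \eqref{eq:item1}, and $\|P^nf\|_2\leq C_f\theta^n$ for some $C_f<\infty$. By Lemma~\ref{lem:rev}, $P$ is self-adjoint, so $\|P^nf\|_2^2=\langle f,P^{2n}f\rangle_{L^2_\mu}\leq\|P^{2n}f\|_2$. Iterating,
\[
\|Pf\|_2\leq\|P^{2^k}f\|_2^{2^{-k}}\leq C_f^{2^{-k}}\theta\longrightarrow\theta\qquad(k\to\infty).
\]
Bounded Lipschitz functions are dense in $L^2_\mu$, as for any Borel probability measure on a metric space. Thus $P$ has norm at most $\theta$ on the centered functions, which is item 2.

\emph{Item 3.} Suppose first that $X^{(0)}\sim\mu$ and $f\in L^2_\mu$. By item 2, the only $P$-invariant elements of $L^2_\mu$ are constants. Also, the series $g=\sum_{n\geq0}P^n(f-\mu(f))$ converges in $L^2_\mu$, and $g-Pg=f-\mu(f)$. So (F1) and (F2) apply.

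Now let $f$ be $\td$-Lipschitz with constant $\ell$, and let $x_0\in\qsp$. Then $f\in L^2_\mu$, since $|f(x)-f(0)|^2\leq\ell^2(1+V(0)+V(x))$. Run the $\bP$-chain $(X^{(n)},Y^{(n)})$ from $\delta_{x_0}\otimes\mu$. By \eqref{eq:nstep},
\[
\E\sum_{n\geq1}\big|f(X^{(n)})-f(Y^{(n)})\big|\leq\frac{\ell C}{1-\theta}\int\td(x_0,y)\,\mu(dy)<\infty.
\]
The Monte Carlo errors of the two chains therefore differ by $O(1/N)$ almost surely. The chain $(Y^{(n)})$ is stationary, so both limit theorems pass from it to $(X^{(n)})$.

\emph{Item 4.} This follows from item 2 and (F3).
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

The contraction argument uses only two properties of the algorithms: the weight of one proposal is log-Lipschitz in the current state, and it is bounded above and below uniformly in that state. Any other selection rule that leads to \eqref{eq:form} with these properties is covered by Proposition~\ref{prop:main}. The rate given by \eqref{eq:constants} is explicit but conservative, and it does not improve as $p$ grows. In particular it does not answer the question, raised in \cite{CGMS26}, of how to tune $\rho$ as a function of $p$.

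\appendix

\section{Wasserstein contraction for unbounded potentials}\label{app:unbounded}

This appendix is not needed for Theorem~\ref{thm:main}. In \cite[Theorem~A.2]{CGMS26}, contraction is proved for mpCN with a Lipschitz potential under a lower bound on an acceptance probability, with a rate that degenerates as $p\to\infty$. Proposition~\ref{prop:main} removes the dependence on $p$.

\begin{Theorem}
Let $\Phi$ be Lipschitz, and suppose that for some $c\geq0$
\begin{equation}\label{eq:radial}
\Phi(\rho^2x)\leq\Phi(x)+c\qquad\text{for all }x\in\qsp.
\end{equation}
Then the mpCN kernels satisfy \eqref{eq:contr} with $C$ and $\theta$ independent of $p\geq1$.
\end{Theorem}

\begin{proof}
Condition (A1) holds as in Section~\ref{sec:verify}. For (A2), write $X_j=\rho^2x+\zeta_j$, and put $G_j=e^{L\|\zeta_j\|}$ and $\bar G=p^{-1}\sum_{j=1}^pG_j$. Then $G_j^{-1}\leq h(X_j)/h(\rho^2x)\leq G_j$ and $h(x)/h(\rho^2x)\leq e^c$. By \eqref{eq:A:mp} and the inequality between the harmonic and arithmetic means,
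\[
A_x^{-1}\leq G_1(e^c+\bar G),\qquad A_x\leq\frac{G_1}{p^{-1}\sum_{j=1}^pG_j^{-1}}\leq G_1\bar G.
\]
So (A2) holds with $B=G_1(e^c+\bar G)$. The $G_j$ share a law that does not depend on $p$, and $g=(\E G_1^4)^{1/4}$ is finite by Fernique's theorem. By the inequalities of H\"older and Minkowski we may take $\beta=g(e^c+g)$.
\end{proof}

For Lipschitz $\Phi$, condition \eqref{eq:radial} follows from \cite[Assumption~A.1]{CGMS26}. That assumption provides $R_0,\alpha^*>0$ such that, for $\|x\|>R_0$, a proposal lying in a ball centered at $\rho^2x$ is selected with probability greater than $\alpha^*$. A proposal at the center is selected with probability at most $h(\rho^2x)/h(x)$. Hence $\Phi(\rho^2x)-\Phi(x)\leq\log(1/\alpha^*)$ for $\|x\|>R_0$, while the same difference is at most $LR_0$ for $\|x\|\leq R_0$.

\end{document}
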